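# Layer-wise SAM Can Converge to Strict Saddle Points: A Tight Limit on Its Convergence Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise SAM (S. Lee, KDD 2024) saves computation by perturbing only the $k$ of $L$ layers with the largest gradient norms. Its first-order guarantee does not depend on which layers are chosen. We determine how far this guarantee can be strengthened to second order, for the unnormalized method with step size $\eta$ and radius $r$ in $(0,1/(2\beta)]$. With full gradients, consider the total negative curvature of a critical point that attracts a set of positive measure. Its supremum over all layer widths and all $\beta$-smooth $C^2$ losses is $\eta^{-1}\log\binom Lk$, up to a factor that is at most 4 and tends to 1 as $\eta\beta,r\beta\to0$. Thus every $0<k<L$ loses the saddle avoidance of gradient descent and SAM, however small the radius. Saddles with one negative eigenvalue already trap the method on nondegenerate quadratics. We also give a four-sample problem on which, with batch size one and a start near a saddle, Layer-wise SAM needs time exponential in $r^2/\eta$ to escape, while SGD and SAM need $O(\eta^{-3/2})$ expected steps.

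**Keywords:** Sharpness-Aware Minimization, Layer-wise, Saddle Points, Lower Bounds

## 1 Introduction

Sharpness-aware minimization (SAM) [2] evaluates its descent direction after a small ascent step, which doubles the gradient cost. S. Lee [1] reduces this cost by restricting the ascent step to the $k$ layers whose gradients were largest in the previous iteration. Theorem 1 of [1] states a bound on the average squared gradient norm for $\eta,r\le1/(2\beta)$. Since the bound does not involve the selected layers, Remark 2 of [1] concludes that the selection can be designed with only cost and generalization in mind.

A small gradient, however, does not distinguish a minimum from a saddle point. Randomly initialized gradient descent almost never converges to a *strict saddle*, that is, a critical point whose Hessian has a negative eigenvalue [7]. Kim et al. show that unnormalized SAM can be attracted to such a point [11], but their condition requires $r>1/\beta$. One would therefore expect that the guarantee of [1] can be upgraded to exclude strict saddles.

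In this paper, we show that it cannot, and we find the guarantee that holds instead. With full gradients on $\beta$-smooth $C^2$ losses, the total negative curvature at the limit is, for almost every initialization, at most
$$\bigl(1+O(\eta\beta+r\beta)\bigr)\,\frac1\eta\log\binom Lk .$$
Conversely, every value below $\eta^{-1}\log\binom Lk$ occurs on an open set of initializations, for a suitable loss and suitable layer widths.

Our examples differ from the known saddle attraction of unnormalized SAM in two ways. First, they exist for arbitrarily small $r$. Second, they are caused by the selection rule of [1] itself, since every layer schedule fixed in advance avoids the same saddles almost surely.

To show that the effect does not need a delicate loss, we also construct a quadratic example that survives small $C^2$ perturbations, and an example with persistent gradient noise. In the noisy example, the scaling $r\asymp\sqrt\eta$ used in Remark 1 of [1] is the boundary between polynomial and exponential escape times.

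## 2 Related Work

Andriushchenko and Flammarion analyzed the convergence of unnormalized SAM [3]. Du et al. [4] and Mi et al. [5] perturb subsets of the parameters, and Cheng et al. restrict both steps of SAM to selected layers [6]. The convergence guarantees we know for partial perturbation are all first-order.

J. D. Lee et al. proved saddle avoidance for many methods that iterate one smooth map [7]. Muşat and Boumal treated prescribed sequences of maps [8]. Pemantle [9] and Qiu et al. [10] proved avoidance results for stochastic iterations. Top-$k$ selection falls outside the deterministic results because it switches maps discontinuously according to the state.

Kim et al. [11] and Compagnoni et al. [12] studied attraction to saddles caused by a large radius or by gradient normalization. Neither cause is present here. Davis and Drusvyatskiy showed that the saddle of the nonsmooth function $(|x|+|y|)^2-2x^2$ attracts an open cone, and that a small tilt removes this behavior [13]. Their example is the closest precedent for our Theorem 3, in which the loss is smooth and the trap survives perturbation.

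We borrow several ideas. Comparing volume growth with a number of symbols, and attaining the bound by a time-shared quantizer, come from the data-rate theorem of control theory [14, 15]. There the encoder and controller may be designed freely, whereas here both must arise from one loss through a given algorithm. Tracking expansion by an indefinite quadratic form follows Wojtkowski [16] and the coordinate descent analysis in [7]. Our hitting-time estimates use exponential drift as in Hajek [17].

## 3 Second-Order Limits of Layer-Wise Gradient Norm Penalizing

### 3.1 Problem Setting

The parameters $w\in\mathbb R^d$ are divided into $L$ layers. A *mask* is a set $S\subseteq\{1,\dots,L\}$, and $P_S$ is the projection onto its layers. We study the update analyzed in the appendix of [1], in which the mixing weight is $\alpha=1$:
$$\tilde w_t=w_t+rP_{S_t}\nabla f(w_t),\qquad w_{t+1}=w_t-\eta\nabla f(\tilde w_t).\tag{1}$$
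*Layer-wise SAM* chooses its masks as in lines 4 and 9 of Algorithm 1 in [1]:
$$S_{t+1}=\text{the }k\text{ layers }i\text{ with the largest scores }\|\nabla_if(\tilde w_t)\|.\tag{2}$$
Ties may be broken in any way, and $S_0$ is a mask of size $k$. The case $k=0$ is gradient descent, and we call the case $k=L$ SAM.

The *total negative curvature* $\nu(w)$ is the sum of the absolute values of the negative eigenvalues of $\nabla^2f(w)$. All logarithms are natural.

### 3.2 Convergence Analysis

We begin with a guarantee for arbitrary selection rules.

**Assumption 1.** *(Smoothness): $f$ is $C^2$ and $\|\nabla^2f\|\le\beta$ everywhere.*

**Assumption 2.** *(Step sizes): $0<\eta\le1/(2\beta)$ and $0<r\le1/(2\beta)$.*

For a nonempty set $\Omega$ of infinite mask sequences, let $\Omega_T$ be its set of prefixes of length $T$. Define
$$R(\Omega)=\limsup_{T\to\infty}\frac{\log|\Omega_T|}{T},\qquad K=\frac{2(1+\eta\beta)}{(1-r\beta)(2-\eta\beta)}\le4 .$$

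**Theorem 1.** *Under Assumptions 1 and 2, fix $\Omega$. For Lebesgue-almost every $w_0$, the following holds for all sequences in $\Omega$ simultaneously. If the iterates (1) converge to $w^*$, then $\nabla f(w^*)=0$ and*
$$\nu(w^*)\le K\,R(\Omega)/\eta .$$
*In particular, for almost every $w_0$, any limit of Layer-wise SAM satisfies $\nu(w^*)\le K\eta^{-1}\log\binom Lk$.*

All proofs are in the Appendix.

**Remark 1.** (Safe Schedules) If $R(\Omega)=0$, strict saddles are avoided almost surely. This covers gradient descent, SAM, and every fixed schedule. By Fubini's theorem it also covers random schedules independent of $w_0$. Moreover, rule (2) becomes safe if the mask is refreshed only on a fixed set of times of density zero, such as the perfect squares.

### 3.3 Adaptive Layer Selection

Theorem 1 allows an adversary to choose the masks with full knowledge of the state. Rule (2) looks much weaker, since it only ranks outdated gradient norms. Our main result is that it nevertheless reaches the same threshold.

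**Theorem 2.** *Let $0<k<L$ and let Assumption 2 hold. Suppose that $\gamma_1,\dots,\gamma_m\in(0,\beta)$ satisfy*
$$\sum_{j=1}^m\log(1+\eta\gamma_j)<\log\binom Lk.\tag{3}$$
*Then there is a loss on $\mathbb R^{L+m}$ with $L$ layers, bounded below and satisfying Assumption 1, with a critical point $w^*$ such that:*

1. *the negative eigenvalues of $\nabla^2f(w^*)$ are exactly $-\gamma_1,\dots,-\gamma_m$;*
2. *Layer-wise SAM converges to $w^*$ from every point of a nonempty open set, for every $S_0$.*

*The loss can be chosen so that this open set contains any prescribed bounded set.*

**Remark 2.** (Tightness) Let $\nu^*$ be the supremum of $\nu(w^*)$ over all layer widths, all losses satisfying Assumption 1, and all points $w^*$ to which Layer-wise SAM converges from a non-null set. Since $\log(1+z)\le z$, the two theorems give
$$\log\binom Lk\;\le\;\eta\,\nu^*\;\le\;K\log\binom Lk .$$
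The lower bound does not depend on $r$, and it grows as $\eta$ decreases. For $L=20$, $k=4$ and $\eta\beta=0.01$, a saddle with 800 eigenvalues equal to $-0.99\beta$ can attract an open set.

**Remark 3.** (Random Initialization) For any given initialization distribution, the last statement of Theorem 2 provides a loss on which the trapping probability is arbitrarily close to one.

## 4 Robustness Evaluation

The loss in Theorem 2 is tuned to $(\eta,r)$ and has a singular Hessian at the saddle. The next two examples give up the extremal curvature in exchange for robustness.

### 4.1 Nondegenerate Saddle Points

**Theorem 3.** *Let $0<k<L$ and $0<\gamma<\beta$, and let Assumption 2 hold. Give each layer one parameter and fix $S_0$. There are $\varepsilon>0$ and a nonsingular symmetric matrix $H$, with $\|H\|=\gamma$ and exactly one negative eigenvalue, equal to $-\gamma$, for which the following holds. If $f$ is $C^2$, $\nabla f(w^*)=0$ and $\|\nabla^2f(w^*)-H\|<\varepsilon$, then Layer-wise SAM converges linearly to $w^*$ from a nonempty open set.*

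The theorem applies to $\frac12w^\top Hw$ and to all its sufficiently small $C^2$ perturbations.

**Remark 4.** (Intuition) Take two scalar layers and $f=\frac12(x^2-y^2)$, where $x,y=(w_1\pm w_2)/\sqrt2$. Penalizing the larger layer gradient adds $\frac r4(|x|+|y|)^2$ to the loss, which is the kink of [13]. The kink passes through the critical point because all scores vanish there. This picture ignores the delay and the perturbed scores in (2), and the proof needs a different rotation to account for them.

### 4.2 Comparative Study under Gradient Noise

We now use batch size one. At step $t$, the loss $f$ in (1) and (2) is replaced by a single sample loss, drawn uniformly and independently of the past.

**Theorem 4.** *There are constants $c,C>0$ and four smooth sample losses on two layers of width two, with bounded gradients and Hessians, whose mean has a nondegenerate strict saddle at $0$, such that the following holds. Let $0<\eta,r\le c$ and $\|w_0\|\le r$, and let $\tau$ be the first time that $\|w_t\|>1/2$.*

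*(a) Layer-wise SAM with $k=1$ satisfies, for every $T\ge1$,*
$$\Pr\Bigl[\max_{t\le T}\|w_t\|>6r\Bigr]\le8T\exp(-c\,r^2/\eta).$$

*(b) Every selection rule that does not see future samples satisfies $\mathbb E\tau\le C\eta^{-3/2}\exp(Cr^2/\eta)$.*

*(c) SGD, SAM, and independent uniform selection of one layer satisfy $\mathbb E\tau\le C\eta^{-3/2}$.*

This problem satisfies both assumptions of [1] and does not depend on $\eta$ or $r$.

**Remark 5.** (Finite Horizon) Take $\eta\asymp T^{-1/2}$ and $r\asymp T^{-\theta}$ in this example. If $0<\theta<1/4$, Layer-wise SAM stays within $6r$ of the saddle for the whole run with probability tending to one, while SGD and SAM leave in $O(T^{3/4})$ expected steps. If $\theta\ge1/4$, Layer-wise SAM also leaves in $O(T^{3/4})$ expected steps. The exponent $1/4$ in Remark 1 of [1] is therefore critical for this problem.

## 5 Conclusion

Choosing layers by gradient norm changes which critical points SAM can converge to. With full gradients on $\beta$-smooth $C^2$ losses, the worst-case total negative curvature is $\eta^{-1}\log\binom Lk$ up to the factor $K$, and refreshing the mask sufficiently rarely reduces it to zero. Our examples are worst-case constructions and do not show how often trapping occurs in trained networks. Whether nondegenerate saddles can attain the threshold remains open.

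## A Appendix

Auxiliary notation is local to each subsection.

### A.1 Proof of Theorem 1

Let $\Phi_S$ be the update map (1) with mask $S$. It is $C^1$, and $\|D\Phi_S-I\|\le\eta\beta(1+r\beta)\le3/4$. Hence it is a bi-Lipschitz bijection.

Fix a strict saddle $w^*$ with Hessian $H$ and negative eigenvalues $-\gamma_1\le\dots\le-\gamma_m<0$. Let $\Gamma=\operatorname{diag}(\gamma_j)$. Let $\Pi_-v\in\mathbb R^m$ list the coordinates of $v$ along corresponding orthonormal eigenvectors, and let $\Pi_0$ be the projection onto $\ker H$. Define $c=(1-r\beta)(2-\eta\beta)$ and
$$Q(v):=-v^\top Hv-\|\Pi_0v\|^2\le(\Pi_-v)^\top\Gamma(\Pi_-v).\tag{4}$$

**Lemma A.1.** *For every $c'\in(0,c)$ there is a closed ball $U$ centered at $w^*$ such that*
$$Q(Bv)\ge Q(v)+c'\eta\|Hv\|^2$$
*whenever $Q(v)\ge0$ and $B$ is an average of values of $D\Phi_S$ on $U$, for any mask $S$.*

*Proof.* First take $B=D\Phi_S(w^*)$. Put $g=Hv$ and $e=rHP_Sg$, so that $Bv=v-\eta(g+e)$. Write $a=\eta\beta$ and $b=r\beta$. Then $\|e\|\le b\|g\|$ and $\Pi_0Bv=\Pi_0v$. Therefore
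$$\begin{aligned}
\frac{Q(Bv)-Q(v)}\eta&\ge2\langle g,g+e\rangle-a\|g+e\|^2\\
&\ge\bigl(2-a-2(1-a)b-ab^2\bigr)\|g\|^2\\
&=(1-b)\bigl(2-a(1-b)\bigr)\|g\|^2\ \ge\ c\|g\|^2 .
\end{aligned}$$
On the compact set $\{\|v\|=1,\ Q(v)\ge0\}$ we have $Hv\ne0$. So the inequality with $c'$ holds for all $B$ in a ball around $D\Phi_S(w^*)$. There are finitely many masks and each $D\Phi_S$ is continuous, which gives $U$. ∎

**Lemma A.2.** *Let $h=\frac12\sum_j\log(1+c'\eta\gamma_j)$. For any $T$ prescribed masks, the set $Z$ of points whose iterates $w_0,\dots,w_T$ all lie in $U$ has volume at most $C_Ue^{-hT}$, where $C_U$ does not depend on $T$ or on the masks.*

*Proof.* For $X\in\mathbb R^{d\times m}$, let $G(X)$ be the matrix of the form $z\mapsto Q(Xz)$. Suppose $G(X)\succ0$. By (4), $\Pi_-$ maps the range of $X$ bijectively onto $\mathbb R^m$. Consider the $j$-dimensional subspace of this range on which the last $m-j$ coordinates of $\Pi_-v$ vanish. There,
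$$\|Hv\|^2\ge\sum_{i\le j}\gamma_i^2(\Pi_-v)_i^2\ge\gamma_jQ(v).$$
By the Courant–Fischer theorem, the $j$-th largest eigenvalue of $X^\top H^2X$ relative to $G(X)$ is at least $\gamma_j$. Lemma A.1 gives $G(BX)\succeq G(X)+c'\eta X^\top H^2X$. Thus
$$G(BX)\succ0,\qquad\det G(BX)\ge e^{2h}\det G(X).\tag{5}$$

Now restrict $w_0$ to an affine subspace $E$ parallel to the negative eigenspace, parametrized by $\Pi_-w_0$. Let $X_t$ be the derivative of $w_t$ along $E$, so $G(X_0)=\Gamma$. On $Z\cap E$, (4) and (5) give
$$\det(\Pi_-X_T)^2\det\Gamma\ge\det G(X_T)\ge e^{2hT}\det\Gamma .$$
So the map $w_0\mapsto\Pi_-w_T$ has Jacobian at least $e^{hT}$ in absolute value there.

This map is also injective on $Z\cap E$. Indeed, the difference of two distinct initial points has $Q>0$. Each step multiplies the difference by an average of $D\Phi_S$ over a segment in $U$, so $Q$ stays positive. By (4), the final difference has nonzero image under $\Pi_-$.

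The area formula now gives $\operatorname{vol}_m(Z\cap E)\le e^{-hT}\operatorname{vol}_m(\Pi_-U)$. Integrating over the subspaces $E$ that meet $U$ proves the lemma. ∎

*Proof of Theorem 1.* Every limit is critical, because $\|w_{t+1}-w_t\|\ge\eta(1-r\beta)\|\nabla f(w_t)\|$.

Call a critical point *bad* if $\eta\nu(w^*)>KR(\Omega)$. We use $\frac12\log(1+z)\ge z/(2+z)$ and $c\eta\gamma_j\le2\eta\beta$. At a bad point these give
$$\frac12\sum_j\log(1+c\eta\gamma_j)\ge\frac{\eta\nu(w^*)}K>R(\Omega).$$
Choose $c'$ so that $h>R(\Omega)$, and take the ball $U$ of Lemma A.1.

Fix a time $s$. Consider the values of $w_s$ for which some sequence in $\Omega$ keeps $w_t\in U$ for all $t\ge s$. By Lemma A.2, their outer measure is at most $|\Omega_{s+T}|C_Ue^{-hT}$, which tends to zero. The corresponding initial points lie in finitely many bi-Lipschitz preimages of this null set.

The interiors of countably many such balls cover all bad points. A trajectory converging to a bad point eventually stays in one of them. A countable union over the balls and over $s$ completes the proof. For Layer-wise SAM, take $\Omega$ to be all sequences of masks of size $k$. ∎

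### A.2 Proof of Theorem 2

Replacing $(f,\eta,r)$ by $(f/\beta,\eta\beta,r\beta)$, we may assume $\beta=1$. Write $w=(u,y)\in\mathbb R^L\times\mathbb R^m$. The coordinate $u_i$ belongs to layer $i$, and $y$ belongs to layer 1. Let $\bar u$ be the mean of the $u_i$, let $\mathbf 1_S$ be the indicator vector of $S$, and put $N=\binom Lk$. For masks of size $k$ define
$$\Gamma=\operatorname{diag}(\gamma_j),\qquad E_S=I-r[1\in S]\,\Gamma,\qquad D_S=I+\eta\Gamma E_S,$$
where $[\cdot]$ is 1 if its condition holds and 0 otherwise. The matrix $E_S$ is invertible, and the $j$-th diagonal entry of $D_S$ lies in $[1,1+\eta\gamma_j]$.

In the construction, $\bar u$ serves as a clock. The scores encode the position of $y$ in the next mask. That mask sends the ascent step to a small ball in which the gradient recenters $y$. We first build the code.

**Lemma A.3.** *Under (3), there are a period $n$ and a number $\varepsilon>0$ with the following property. For each phase $p\in\mathbb Z_n$ there are a box $B_p\subset\mathbb R^m$, boxes $C_{p,S}$ with centers $c_{p,S}$, and a smooth map $\phi_p:\mathbb R^m\to[0,1]^L$ such that:*

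1. *$C_{0,S}=B_0=[-1,1]^m$ for every $S$.*
2. *If $\operatorname{dist}(z,C_{p,S})\le2\varepsilon$, then $F_{p,S}(z):=D_S(z-c_{p,S})\in B_{p+1}$.*
3. *If $z\in B_p$ and $S$ is a top-$k$ set of a vector at $\ell_\infty$-distance less than $1/4$ from $\phi_p(z)$, then $\operatorname{dist}(z,C_{p,S})\le\varepsilon$.*

*Proof.* By (3), for large $n$ there are positive integers $n_j$ with $\sum_jn_j=n-1$ and $1+\eta\gamma_j<N^{n_j/n}$. Assign a coordinate $j(p)$ to each phase $p\ne0$, using coordinate $j$ exactly $n_j$ times. Let $B_p=\prod_j[-b_{p,j},b_{p,j}]$, where
$$b_{0,j}=1,\qquad b_{p+1,j}=N^{\,n_j/n-[p\ne0,\ j=j(p)]}\,b_{p,j}.$$
These widths are $n$-periodic.

For $p\ne0$, cut $B_p$ into $N$ equal slabs along coordinate $j(p)$. The $k$-subsets of $\{1,\dots,L\}$ can be listed so that consecutive subsets differ by one exchange (the revolving-door order [18]). Label the slabs $C_{p,S}$ in this order. By the choice of widths, $F_{p,S}$ maps $C_{p,S}$ into the interior of $B_{p+1}$, also when $p=0$. Property 2 follows for small $\varepsilon$. We also take $\varepsilon$ less than a quarter of every slab width.

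Put $\phi_0=0$. For $p\ne0$, let $\phi_p$ depend only on $z_{j(p)}$ and equal $\mathbf 1_S$ on the slab labeled $S$, except within $\varepsilon$ of a cut. Near the cut between $S$ and $S'$, let it pass smoothly through the values $(1-s)\mathbf 1_S+s\mathbf 1_{S'}$, $s\in[0,1]$.

Property 3 is immediate for $p=0$ and away from the cuts. Near a cut, assume by symmetry that $s\le1/2$. Every entry outside $S\cup S'$ is at least $1/2$ below all $k$ entries in $S$. Every entry in $S\cap S'$ is at least $1/2$ above all entries outside $S$. So after an error smaller than $1/4$, a top-$k$ set lies between $S\cap S'$ and $S\cup S'$. It is therefore $S$ or $S'$, and both slabs are within $\varepsilon$ of $z$. ∎

**The loss.** Near the origin let
$$f_0(u,y)=\tfrac L4\bar u^4-\tfrac12y^\top\Gamma y .$$
This is a sum of one-variable functions of orthogonal coordinates. Modify each of them away from zero so that $f_0$ is smooth and bounded below, with $\|\nabla^2f_0\|\le\max_j\gamma_j<1$.

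For a small $x_0>0$ define
$$\tilde x_t=x_t+\tfrac{rk}Lx_t^3,\qquad x_{t+1}=x_t-\eta\tilde x_t^3,\qquad\pi_{t,S}=(x_t\mathbf 1+rx_t^3\mathbf 1_S,\ 0).$$
Then $x_t\downarrow0$ and $x_{t+1}/x_t=1+O(x_t^2)$. Here and below, implied constants do not depend on $t$ or $x_0$, and $x_0$ is chosen last.

Fix a smooth cutoff $\chi$ that is supported in the unit ball and equals 1 near zero. For each of the finitely many pairs $(p,S)$, fix a smooth compactly supported function $\Psi_{p,S}$ such that
$$\Psi_{p,S}(v,E_Sz)=\bigl\langle v,\phi_{p+1}(F_{p,S}(z))\bigr\rangle\quad\text{if }\|v\|\le3\text{ and }\operatorname{dist}(z,C_{p,S})\le3\varepsilon .$$
With $x=x_t$, $p=t\bmod n$, $\iota_p=[p=n-1]$ and $h=(h_u,h_y)$, define
$$\psi_{t,S}(\pi_{t,S}+h)=\chi\Bigl(\frac h{x^4}\Bigr)\Bigl(\frac{x^6}\eta\langle D_Sc_{p,S},h_y\rangle+\frac{\iota_px}2\|h_u\|^2\Bigr)+x^{14}\,\Psi_{p,S}\Bigl(\frac h{x^6}\Bigr).\tag{6}$$
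The first term recenters $y$, the second corrects $u$ once per period, and the third sets the scores. Let $f=f_0+\sum_{t,S}\psi_{t,S}$.

**Lemma A.4.** *Fix $M>0$. For small $x_0$, the closed balls of radius $x_t^4$ around the points $\pi_{t,S}$ are disjoint and contain the supports of the $\psi_{t,S}$. The loss $f$ is $C^2$ and bounded below, with $\|\nabla^2f\|\le1$, $\nabla f(0)=0$ and $\nabla^2f(0)=\operatorname{diag}(0,-\Gamma)$. Moreover, $\nabla f=\nabla f_0$ at every point within $Mx_t^6$ of $(x_t\mathbf 1,0)$.*

*Proof.* The supports lie in the balls by (6). Centers with the same $t$ are at least $rx_t^3$ apart. For $t<t'$, the values of $\bar u$ at the centers differ by $\tilde x_t-\tilde x_{t'}\ge\eta x_t^3$. So the balls are disjoint, and they accumulate only at the origin, which lies in none of them.

The Hessians of the three terms in (6) are $O(x^2)$, $O(x)$ and $O(x^2)$. Hence $\|\psi_{t,S}\|_{C^2}=O(x_t)$. Since the supports are disjoint, the series converges in $C^2$. Its sum has norm $O(x_0)$ and has zero gradient and Hessian at the origin. This proves the claims about $f$.

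Finally, suppose a point within $Mx_t^6$ of $(x_t\mathbf 1,0)$ lies in the ball around $\pi_{s,S}$. Comparing values of $\bar u$ gives $x_t\le2x_s$. Comparing distances from the line $\mathbb R\mathbf 1\times\{0\}$ then gives
$$r\sqrt{k(L-k)/L}\;x_s^3\le x_s^4+64Mx_s^6 .$$
This is false for small $x_0$, because $0<k<L$. ∎

*Proof of Theorem 2.* Write the iterates as $w_t=(x_t\mathbf 1,0)+x_t^6(v_t,z_t)$. We prove by induction that, with $p=t\bmod n$,
$$\operatorname{dist}(z_t,C_{p,S_t})\le2\varepsilon,\qquad\|v_t\|\le2,\qquad\|v_t\|\le1\ \text{ if }p=0.\tag{7}$$
At $t=0$, this holds for every $S_0$ on the open set $\{\|v_0\|<1,\ \|z_0\|_\infty<1\}$. Choose $M$ in Lemma A.4 to bound $\|(v_t,z_t)\|$ under (7).

Assume (7) up to time $t$, and write $x=x_t$ and $S=S_t$. By Lemma A.4,
$$\nabla f(w_t)=\bigl((x^3+O(x^8))\mathbf 1,\ -x^6\Gamma z_t\bigr).$$
Thus $\tilde w_t=\pi_{t,S}+x^6(\tilde v,E_Sz_t)$ with $\tilde v=v_t+O(x^2)$. Near this point only $\psi_{t,S}$ is active, and its cutoff $\chi$ equals 1. Differentiating gives
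$$\begin{aligned}
\nabla_uf(\tilde w_t)&=\omega\mathbf 1+\iota_px^7\tilde v+x^8\phi_{p+1}(F_{p,S}(z_t)),\\
\nabla_yf(\tilde w_t)&=x^6\bigl(-\Gamma E_Sz_t+\eta^{-1}D_Sc_{p,S}\bigr)+O(x^8),
\end{aligned}\tag{8}$$
where $\omega=\tilde x_t^3+O(x^8)$ is a scalar. Consequently,
$$v_{t+1}=(1-\eta\iota_px)v_t+O(x^2),\qquad z_{t+1}=F_{p,S}(z_t)+O(x^2).\tag{9}$$

Let $s$ be the start of the current period. By (9), $\|v\|\le1+O(x_s^2)\le2$ during the period. At its end, $\|v_{s+n}\|\le1-\eta x_s+O(x_s^2)\le1$. This proves the conditions on $v_{t+1}$.

For the condition on $z_{t+1}$, put $z'=F_{p,S}(z_t)$. Property 2 gives $z'\in B_{p+1}$, and (9) gives $\|z_{t+1}-z'\|\le\varepsilon$. It remains to show that $\operatorname{dist}(z',C_{p+1,S_{t+1}})\le\varepsilon$.

If $p=n-1$, this holds for every mask by property 1. Otherwise $\iota_p=0$. Write $\phi=\phi_{p+1}(z')$. By (8), layer $i\ge2$ has score exactly $\omega+x^8\phi_i$, and layer 1 has score
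$$\sqrt{(\omega+x^8\phi_1)^2+O(x^{12})}=\omega+x^8\phi_1+O(x^9).$$
So $S_{t+1}$ is a top-$k$ set of $\phi+O(x)$, and property 3 applies. This completes the induction, and (7) implies $w_t\to0$.

Finally, replacing $f(w)$ by $\Lambda^2f((w-w^*)/\Lambda)$ preserves the Hessians and the layer rankings at corresponding points. It translates the trajectories and dilates them by $\Lambda$. Suitable $\Lambda$ and $w^*$ make the open set contain any given bounded set. ∎

### A.3 Proof of Theorem 3

Relabel the layers so that $S_0=\{2\}\cup C$, where $|C|=k-1$ and $1,2\notin C$. For $i=1,2$, call $\{i\}\cup C$ *mask $i$*. For $\vartheta\in[\pi/4,\pi/2)$ put
$$a=\cos\vartheta\,e_1+\sin\vartheta\,e_2+3\cdot\mathbf 1_C,\qquad b=\sin\vartheta\,e_1-\cos\vartheta\,e_2 .$$
Let $H_\lambda$ have eigenvalue $\lambda$ on $a$, eigenvalue $-\gamma$ on $b$, and eigenvalue $2\lambda$ on their orthogonal complement. On the quadratic with this Hessian, the gradients evolve by
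$$\tilde g=g+rH_\lambda P_Sg,\qquad g^+=g-\eta H_\lambda\tilde g.\tag{10}$$
Write $g=X(a+qb+e)$ with $X>0$ and $e\perp a,b$.

**Step 1: the case $\lambda=0$, $e=0$.** For $i=1,2$ define
$$\omega_i=1-r\gamma b_i^2,\qquad q_i=r\gamma a_ib_i/\omega_i,\qquad A_i=1+\eta\gamma\omega_i .$$
Then $-\frac12\le q_2<0<q_1\le\frac12$ and $1<A_i\le\frac32$. Under mask $i$, (10) gives $X^+=X$ and
$$\tilde g=X(a+\tilde qb),\qquad\tilde q=\omega_i(q-q_i),\qquad q^+-q_i=A_i(q-q_i).$$

Put $z=(q-q_2)/(q_1-q_2)$ and suppose $z\in[0,1]$, so that $|\tilde q|\le1$. The larger of the first two scores lies in $[X/\sqrt2,\sqrt2X]$. The scores in $C$ equal $3X$, and the rest vanish. Hence the next mask is mask 1 or mask 2. Moreover,
$$\tilde g_1+\tilde g_2\ge2X\cos\vartheta>0,\qquad\tilde g_1-\tilde g_2=X(\sin\vartheta+\cos\vartheta)\bigl(\tilde q-\tan(\vartheta-\tfrac\pi4)\bigr).$$
If $\vartheta>\pi/4$, mask 1 is therefore always followed by mask 2, since it gives $\tilde q\le0$. Mask 2 is followed by mask 2 if $z<z^*$ and by mask 1 if $z>z^*$, where
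$$z^*=\frac{\tan(\vartheta-\pi/4)}{\omega_2(q_1-q_2)} .$$
Between consecutive uses of mask 2, the variable $z$ thus moves by one of two branches:
$$z\mapsto A_2z\quad(z\le z^*),\qquad z\mapsto G(z):=1-A_1(1-A_2z)\quad(z\ge z^*).$$

**Step 2: an invariant interval.** The map $G$ has slope greater than one. Its fixed point $z_\circ=(A_1-1)/(A_1A_2-1)$ satisfies $A_2z_\circ<1$. Consider the condition
$$\frac{A_1-1}{A_1A_2}<z^*<\frac{z_\circ}{A_2}.\tag{11}$$
This interval lies in $(0,1)$, and it is nonempty because $A_1(A_2-1)\le3/4<1$. As $\vartheta$ goes from $\pi/4$ to $\pi/2$, the value $z^*$ varies continuously from $0$ to $\infty$. So for some $\vartheta>\pi/4$ it equals the midpoint of the interval. Fix this $\vartheta$.

By (11), we can choose $0<z_-<G(z^*)$ and $A_2z^*<z_+<z_\circ$. Both branches map their parts of $[z_-,z_+]$ into its interior, and the intermediate value $A_2z$ stays in $(0,1)$. This remains true if each branch is extended slightly past $z^*$. Hence the invariance, with a positive margin, survives all sufficiently small errors in $\tilde g/X$ and $q^+$.

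**Step 3: perturbation.** For $\lambda>0$ and $\|e\|\le\delta$, (10) produces errors $O(\lambda+\delta)$ in $\tilde g/X$ and $q^+$. It also gives
$$X^+=\bigl(1-\eta\lambda+O(\lambda^2)\bigr)X,\qquad e^+=(1-\eta\lambda)e+O(\lambda^2).$$
Choose $\delta$ small, then choose $\lambda<\gamma/2$ small, and set $H=H_\lambda$. Each return to mask 2 now maps the compact set $\{z\in[z_-,z_+],\ \|e\|\le\delta\}$ into its interior with a positive margin. Each step satisfies $0<X^+\le(1-\eta\lambda/2)X$.

For a general $f$, (10) holds with its two copies of $H$ replaced by averages of $\nabla^2f$ along segments. Near $w^*$, these are within $2\varepsilon$ of $H$. For small $\varepsilon$ the margins absorb this error, and $0<X^+\le(1-\eta\lambda/4)X$.

The map $\nabla f$ is a local diffeomorphism at $w^*$, with $\|\nabla f(w)\|\asymp\|w-w^*\|$. So if $X_0$ is small, induction keeps $w_t$ and $\tilde w_t$ within $O(X_t)$ of $w^*$. The conditions $z_0\in(z_-,z_+)$, $\|e_0\|<\delta$ and $X_0>0$ small define the required open set. ∎

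### A.4 Proof of Theorem 4

For layers $w^{(1)},w^{(2)}\in\mathbb R^2$, use the orthonormal coordinates
$$(x,y)=\frac{w^{(1)}+w^{(2)}}{\sqrt2},\qquad(u,v)=\frac{w^{(1)}-w^{(2)}}{\sqrt2}.$$
Let $\gamma=1/20$. For $\xi,\zeta\in\{\pm1\}$, define the sample loss
$$\ell_{\xi,\zeta}=\frac\gamma2(x^2-y^2+u^2+v^2)+\xi(x+uy)+\zeta y,$$
multiplied by a smooth compactly supported cutoff that equals 1 on the unit ball. The mean loss has a nondegenerate strict saddle at zero. For small $r$, all gradients before time $\tau$ are evaluated inside the unit ball. All implied constants below are absolute.

*Proof of (a).* We may assume $\eta\le r^2$, since otherwise the bound exceeds one for $c\le1$. Let $J(x,y,u,v)=(u,v,x,y)$. The projections onto layers 1 and 2 are $(I+sJ)/2$ with $s=1$ and $s=-1$. If $\tilde g$ is the perturbed sample gradient, rule (2) reads
$$s_{t+1}=\operatorname{sign}(\tilde g_x\tilde g_u+\tilde g_y\tilde g_v).$$

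Write $w=\frac r2W$ with $W=(X,Y,U,V)$, and work up to the first exit from the cube $\|W\|_\infty\le6$. The scaled perturbed point is $W+(\xi,\zeta,s\xi,s\zeta)+O(r)$. Therefore
$$\tilde g=\begin{pmatrix}\xi\\\zeta\\0\\0\end{pmatrix}+\frac r2\begin{pmatrix}\gamma(X+\xi)\\s+\xi U-\gamma(Y+\zeta)\\\gamma(U+s\xi)+\xi(Y+\zeta)\\\gamma(V+s\zeta)\end{pmatrix}+O(r^2).\tag{12}$$
Each coordinate of $W$ thus moves by at most $3\eta/r\le1$ per step. Also,
$$\frac2r(\tilde g_x\tilde g_u+\tilde g_y\tilde g_v)=Y+\zeta+\gamma(\xi U+\zeta V+2s)+O(r).$$
The terms after $Y$ total at most $1.7+O(r)<2$ in absolute value. Since $|Y_0|\le2$, it follows that $|Y_t|\ge3$ implies $s_t=\operatorname{sign}Y_t$.

The mask $s_t$ is determined before sample $t$ is drawn. So (12) gives
$$\mathbb E[W_{t+1}-W_t\mid\text{past}]=-\eta\,(\gamma X,\ s_t-\gamma Y,\ \gamma U,\ \gamma V)+O(\eta r).$$
Let $Z$ be any of the eight signed coordinates of $W$. Whenever $Z\in[3,6]$, its drift is at most $-\eta/10$. Put $\kappa=r^2/(45\eta)$. Hoeffding's lemma gives, at such times,
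$$\mathbb E\bigl[e^{\kappa(Z_{t+1}-Z_t)}\mid\text{past}\bigr]\le\exp\Bigl(-\frac{\kappa\eta}{10}+\frac{9\kappa^2\eta^2}{2r^2}\Bigr)=1 .$$

To leave the cube by time $T$, some signed coordinate must lie in $[3,4]$ at one of the times $1,\dots,T$, and then stay at least 3 until it exceeds 6 at the exit time. By optional stopping, each choice of coordinate and starting time has probability at most $e^{-2\kappa}$. The exit probability is therefore at most $8Te^{-2\kappa}$. Inside the cube, $\|w\|\le6r$. ∎

*Proof of (b) and (c).* For $t<\tau$, put $\Delta=y_{t+1}-y_t$. Whatever the mask,
$$\Delta=\eta\bigl(\gamma y_t-\xi u_t-\zeta+O(r)\bigr).$$
Hence $\eta/3\le|\Delta|\le2\eta$, and
$$\operatorname{sign}(y_t)\,\mathbb E[\Delta\mid\text{past}]\ge\eta\bigl(|y_t|/40-b\bigr)\tag{13}$$
holds with $b=O(r)$.

For the three methods in (c), the projection is independent of the sample and has mean $\mu I$ with $\mu\in\{0,1,\frac12\}$. Direct computation gives exactly
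$$\mathbb E[\Delta\mid\text{past}]=\eta\bigl(\gamma-\mu r(1+\gamma^2)\bigr)y_t ,$$
so (13) holds with $b=0$. In all cases, replace $b$ by $\max(b,\sqrt\eta)$.

Put $\bar y=80b$ and $\kappa=72b/\eta$. Let $\mathcal V(y)=\cosh(\kappa y)$ on $[-2\bar y,2\bar y]$, and extend it by its tangent lines to a convex function. For small $\eta$ and $r$, we have $|\Delta|\le\bar y$ and $\kappa|\Delta|\le\log2$.

If $|y_t|\le\bar y$, then $|\mathcal V'(y_t)|\le\kappa\mathcal V(y_t)$, and $\mathcal V''\ge\kappa^2\mathcal V(y_t)/2$ along the step. By Taylor's theorem and (13), the expected increase of $\mathcal V$ is at least
$$\mathcal V(y_t)\bigl(-\kappa\eta b+\kappa^2\eta^2/36\bigr)\ge\kappa\eta b .$$
If $|y_t|>\bar y$, convexity and (13) give an expected increase of at least $\kappa\sinh(\kappa\bar y)\,\eta b\ge\kappa\eta b$.

Up to time $\tau$ we have $|y_t|\le1$, so $1\le\mathcal V(y_t)\le1+\kappa e^{2\kappa\bar y}$. Optional stopping yields
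$$\mathbb E\tau\le\frac{e^{2\kappa\bar y}}{\eta b}\le\eta^{-3/2}\exp\bigl(O(b^2/\eta)\bigr).$$
Finally, $b^2/\eta=O(1+r^2/\eta)$ in (b), and $b^2/\eta=1$ in (c). ∎
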